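# Rescaled quantile regression for a distributed system without smoothness or moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for communication-efficient quantile regression require a positive, regular error density at the quantile and tail conditions on the covariates. We show that these requirements can be dropped when accuracy is measured by the mean absolute error of conditional coverage. We assume independent and identically distributed observations, a linear conditional quantile, a polynomially bounded coefficient vector, and little error mass in a polynomially small window around the quantile. With $n$ observations in dimension $p$, of which the master holds $n_1$, our estimator has coverage error $\sqrt{p/n}+p^2/n_1$, up to a factor $n^{\epsilon}$ after a constant number of rounds and up to logarithmic factors after $O(\log n)$ rounds. Each worker returns one $p$-dimensional weighted gradient per round, and the number of machines is unrestricted. The rate is therefore nearly minimax when $n_1\gtrsim p^{3/2}\sqrt n$, which requires $n\gtrsim p^3$. Conversely, let $p\ge(\log n)^6$ and suppose that the workers are seen only through approximate population averages. Then no bounded number of rounds improves on $p/n_1$ by more than logarithmic factors, even for Gaussian covariates and an error density bounded above and below. In this model, and for $p=n^{o(1)}$, the master sample size needed for the pooled rate has exponent $1/2$.

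*Keywords:* quantile regression, distributed estimator, conditional coverage, communication rounds, heteroscedasticity

*2010 MSC:* 62J05, 62G35, 62C20

## 1. Introduction

Large data sets are often stored on many machines, with one master that can compute and many workers that should do little more than add up vectors. Such data tend to come from sources with very different noise levels and with heavy tails. Quantile regression (QR; Koenker and Bassett, 1978) is attractive here because its model says almost nothing about the errors. For a fixed level $\tau\in(0,1)$, the model is

$$
Y=\mathbf X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le 0\mid \mathbf X)=\tau, \tag{1.1}
$$

where $\mathbf X\in\mathbb R^p$. The standard estimator minimizes the sum of the check losses $\rho_\tau(r)=\tau r-rI(r<0)$ over all $n$ observations.

The theory of distributed QR assumes much more than (1.1). Averaging local fits limits the number of machines (Volgushev et al., 2019). Chen et al. (2019) removed this limit by exchanging $p\times p$ matrices, and Chen et al. (2020) needed only gradients when the errors are independent of the covariates. Jiang and Yu (2021) and Tan et al. (2022) allowed heteroscedastic errors. They combined convolution smoothing with the surrogate loss of Shamir et al. (2014) and Jordan et al. (2019), so that workers supply gradients and the master supplies curvature. Pan et al. (2022) gave the master a random pilot sample. Sparse versions are studied by Wang and Shen (2024) and Chang et al. (2026). To our knowledge, all guarantees of this kind need an error density that is regular and bounded away from zero at the quantile, together with tail conditions on $\mathbf X$.

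Jiang and Yu (2021) asked for a communication-efficient method that relaxes the restrictions on the number of machines, the local sample sizes and the error term. We ask how far this can go. Can gradient messages give an optimal rate under essentially nothing but (1.1)?

Under (1.1) alone, $\beta_0$ need not be identified. What remains meaningful is the property that defines a conditional quantile. For a predictor $q$, its *coverage error* is

$$
\Delta(q)=E\big|P\{Y\le q(\mathbf X)\mid\mathbf X\}-\tau\big|, \tag{1.2}
$$

and we write $\Delta(\beta)$ when $q(x)=x^\top\beta$. A squared version is used in conformal prediction (Kiyani et al., 2024). Criteria based on signs alone go back to regression depth (Rousseeuw and Hubert, 1999; Gao, 2020), which requires a nonconvex search on the pooled data.

The closest algorithmic ideas come from learning with label noise. Blum et al. (1998) rescaled examples to learn noisy halfspaces. Diakonikolas et al. (2021) rescaled the covariates before $\ell_1$ regression, and recovered $\beta_0$ from $\tilde O(p^3)$ observations when more than half of the responses are exact. Diakonikolas and Zarifis (2024) used a sequence of reweighted convex losses to learn halfspaces with a margin. These results concern more special noise and do not give few-round protocols for (1.1).

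Our contributions are as follows. They hold under the conditions A1 and A2 of Section 3.

(1) We construct an estimator with coverage error $\sqrt{p/n}+p^2/n_1$, where $n_1$ is the master's sample size. The bound holds up to a factor $n^\epsilon$ after a constant number of rounds, and up to logarithmic factors after $O(\log n)$ rounds. Each worker sends one $p$-vector per round. No lower bound or smoothness is imposed on the error density, and no moment, tail or eigenvalue condition on $\mathbf X$.

(2) We show that $\sqrt{p/n}$ cannot be improved even with pooled data. In an oracle model of pooled averages with $p\ge(\log n)^6$, we also show that a term $p/n_1$ is unavoidable, up to logarithms, in a bounded number of rounds. Jiang and Yu (2021) can take $n_1=n^r$ for any $r>0$. Without their Lipschitz condition, $r\ge1/2$ is necessary in this model.

Section 2 introduces the rescaled loss and Section 3 the distributed estimator. Section 4 gives the lower bounds and Section 5 a discussion. The proofs are in the Appendix.

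**Notation:** We write $L=\log n$, and $\|\cdot\|$ for the Euclidean norm. A convex body is a compact convex set with nonempty interior. The order $\preceq$ is the Loewner order and $S^+$ is the pseudo-inverse. We put $\psi_q(x,y)=I\{y\le q(x)\}-\tau$, and write $\psi_0$ for the case $q(x)=x^\top\beta_0$. The constant $C$ may change between lines. It depends only on the exponent $a$ in A2 and, in the lower bounds, on $\tau$. The distribution of $(\mathbf X,Y)$ may depend on $n$.

## 2. Rescaled quantile regression

### 2.1. Standard quantile regression and coverage

We say that $q$ *misplaces* an observation if $\psi_q\ne\psi_0$ there. Given $\mathbf X$, the events $\{Y\le q(\mathbf X)\}$ and $\{\varepsilon\le0\}$ are nested, so

$$
\Delta(q)=P(\psi_q\ne\psi_0). \tag{2.1}
$$

The check loss charges a misplaced observation by its distance from the fit:

$$
\rho_\tau(y-x^\top\beta)-\rho_\tau(y-x^\top\beta_0)=\psi_0(x,y)\,x^\top(\beta-\beta_0)+H(x,y;\beta). \tag{2.2}
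$$

Here $H=(x^\top\beta-y)_+$ if $y>x^\top\beta_0$, and $H=(y-x^\top\beta)_+$ otherwise. The first term on the right has mean zero, and the second carries the signal. Noise from large-scale observations can overwhelm the signal from small-scale ones.

For example, take $p=1$, $\tau=1/2$ and $\beta_0=0$, and let $X$ equal $1$ or $n^{-3}$ with equal probabilities. In the first group let $\varepsilon$ be uniform on $[-n,n]$, and in the second let $\varepsilon/X$ be uniform on $[-1,1]$. On $[-1,1]$, the derivative of the pooled check loss equals a symmetric random walk with about $n/2$ steps, plus a term that is uniformly $O_p(1)$. With probability tending to one, it has a constant sign there. The pooled estimator then lies outside $(-1,1)$ and has coverage error at least $1/4$. So a method that reproduces pooled QR does not answer our question, even for bounded covariates.

### 2.2. Rescaled quantile regression for a distributed system

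We divide the loss at $x$ by a scale $h(x)$ that measures the remaining uncertainty in $x^\top\beta_0$. Suppose that the master knows a convex body $\mathcal C$ containing $\beta_0$, and holds covariate vectors $x_1,\dots,x_N$. The scale must be small enough to expose misplaced observations, but large enough to control the noise over $\mathcal C$. The following *scale step* does both.

Let $\nu_0$ be the uniform law on $\mathcal C$, with covariance matrix $S_0$, and let $I_1=\{1,\dots,N\}$. For $l=1,2,\dots$, as long as $I_l$ is nonempty, solve the convex program

$$
\min_{u_i>0,\ i\in I_l}\ \Big\{E\max_{\beta\in\mathcal C}\sum_{i\in I_l}Z_iu_i\,x_i^\top\beta-\sum_{i\in I_l}\log u_i\Big\}, \tag{2.3}
$$

where the $Z_i$ are independent standard normal variables. At the solution, let $\beta(Z)$ be a measurable inner maximizer and let $\nu_l$ be its law. Put

$$
m_i=E\{Z_i\beta(Z)\},\qquad S_l=\sum_{i\in I_l}m_im_i^\top,\qquad I_{l+1}=\{i\in I_l:\ m_i^\top S_l^+m_i>2p/|I_l|\}.
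$$

Let $\nu$ be the equal-weight mixture of $\nu_0,\nu_1,\dots$. The scale step returns the mean $c$ of $\nu$, together with

$$
S=\sum_{l\ge0}S_l,\qquad h(x)=(x^\top Sx)^{1/2}. \tag{2.4}
$$

Optimizing a Gaussian mean width is in the spirit of the $\ell$-position of a convex body (Figiel and Tomczak-Jaegermann, 1979). The halving by leverage is related to Cohen et al. (2015).

To avoid broadcasting $S$, the master sends $V=k^{-1/2}\Gamma S^{1/2}$, where $k=\lceil 8L\rceil$ and $\Gamma$ is a fresh $k\times p$ standard Gaussian matrix. All machines use the weight $w(x)=1/\|Vx\|$, which approximates $1/h(x)$.

Let $q$ be a *reference predictor* known to all machines. Let $W$ be a block of observations on the workers and $B$ a block on the master. The master forms

$$
\hat g=\frac1{|W|}\sum_{i\in W}w(\mathbf X_i)\mathbf X_i\psi_q(\mathbf X_i,Y_i),\qquad
\hat g_1=\frac1{|B|}\sum_{i\in B}w(\mathbf X_i)\mathbf X_i\psi_q(\mathbf X_i,Y_i),
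$$

and the convex surrogate loss

$$
Q(\beta)=\frac1{|B|}\sum_{i\in B}w(\mathbf X_i)\rho_\tau(Y_i-\mathbf X_i^\top\beta)+(\hat g-\hat g_1)^\top\beta. \tag{2.5}
$$

Each worker sends only its share of the sum defining $\hat g$.

## 3. Distributed rescaled QR estimator

The master does not move to the minimizer of (2.5). It keeps every near-minimizer: for a tolerance $t>0$, it replaces $\mathcal C$ by

$$
\mathcal C'=\{\beta\in\mathcal C:\ Q(\beta)\le\min_{\mathcal C}Q+2t\}. \tag{3.1}
$$

One *round* consists of a scale step, one exchange of messages and the update (3.1). One *phase* consists of $J$ rounds with a fixed reference predictor and tolerance, starting from the ball $\{\|\beta\|\le n^a\}$. If $c_1,\dots,c_J$ are the centres returned by its scale steps, the phase outputs

$$
q^+(x)=\operatorname{median}(x^\top c_1,\dots,x^\top c_J). \tag{3.2}
$$

We run $T$ phases, and each takes the previous output as its reference. For a tuning parameter $\kappa\in[2,n]$, we use

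$$
J=2J_0+1,\qquad J_0=\lfloor(2a+2)L/\log\kappa\rfloor+1 .
$$

The observations are divided by index in advance. The master forms $JT+2$ blocks of size $N=\lfloor n_1/(JT+2)\rfloor$. One block, $A$, supplies the covariates for every scale step. One is reserved for a final step, and each round uses one of the others as $B$. The remaining observations form $JT$ blocks $W$ of size $n'=\lfloor(n-n_1)/(JT)\rfloor$, one for each round.

We use the following conditions.

**A1.** The $n$ observations are independent copies of $(\mathbf X,Y)$ satisfying (1.1), with $\mathbf X\ne0$ almost surely. The master holds $n_1\le n/2$ of them, selected independently of their values. The others are placed on the workers in any way.

**A2.** For a known constant $a\ge2$, we have $\|\beta_0\|\le n^a$ and $P(|\varepsilon|\le n^{-a}\|\mathbf X\|)\le n^{-1/2}$.

**Remark 3.1.** *Condition A2 only limits the range of scales. Its second part excludes a substantial atom at the quantile, and for large $n$ it follows from conditions C2 and C3 of Jiang and Yu (2021). It allows densities that vanish, jump, or depend arbitrarily on $\mathbf X$, as well as covariates with infinite mean or a singular design. The output depends on the workers only through pooled sums. Thus A1 also covers a mixture of different sites with a common $\beta_0$, provided that a uniformly random subset of $n_1$ observations is forwarded to the master.*

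Throughout this section, write

$$
\delta_n=\sqrt{p/n}+p^2/n_1,\qquad z=\kappa^2L^{22}\delta_n .
$$

The first theorem describes a single phase.

**Theorem 3.1.** *Assume A1, A2, $1\le T\le2\log L$ and $z\le1$, and let $n$ be larger than a constant depending on $a$. Consider a phase whose reference $q$ is computed from earlier phases and whose tolerance is*

$$
t=L^6\big(\delta_n+p\sqrt{r/n_1}\big)
$$

*for a deterministic $r>0$. The probability that $\Delta(q)\le r$ and $\Delta(q^+)>\kappa L^5t$ is at most $CL^{-5/2}$.*

Accordingly, we start from $q_0\equiv0$ and $r_0=1$. For $s=0,\dots,T-1$, we run a phase with reference $q_s$ and tolerance $t_s$ to obtain $q_{s+1}$, where

$$
t_s=L^6\big(\delta_n+p\sqrt{r_s/n_1}\big),\qquad r_{s+1}=\kappa L^5t_s. \tag{3.3}
$$

The predictor $\hat q=q_T$ is piecewise linear. If a linear fit is wanted, the master uses its reserved block to compute

$$
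\hat\beta\in\arg\min_\beta\ \#\big\{i:\ I(Y_i\le\mathbf X_i^\top\beta)\ne I(Y_i\le\hat q(\mathbf X_i))\big\}. \tag{3.4}
$$

This optional step is not convex, but it needs no communication.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, after $JT$ rounds and with probability at least $1-CL^{-2}$,*

$$
\max\{\Delta(\hat q),\Delta(\hat\beta)\}\le36\,z^{1-2^{-T}}.
$$

*In each round, the master broadcasts $O(p\log n)$ numbers and each worker returns $p$ numbers.*

**Corollary 3.3.** *Assume A1 and A2. For suitable $\kappa$ and $T$, the following bounds hold for both $\hat q$ and $\hat\beta$ with probability tending to one, uniformly over the distributions allowed by these conditions.*

*(i) For each fixed $\epsilon\in(0,1/2]$, after $O(\epsilon^{-1}\log(1/\epsilon))$ rounds, $\Delta\le n^\epsilon(\sqrt{p/n}+p^2/n_1)$.*

*(ii) After $O(\log n)$ rounds, $\Delta\le C(\log n)^{24}(\sqrt{p/n}+p^2/n_1)$.*

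The first term dominates when $n_1\ge p^{3/2}\sqrt n$. Suppose that $n\ge5p^3$ is large and that $K$ identically distributed machines each hold $m=n/K$ observations. If $m\ge p^{3/2}\sqrt n$, no raw data need to move. Otherwise it suffices for each machine to forward, once, $\lceil p^{3/2}\sqrt n/K\rceil\le p^3$ observations. Hence the pooled rate is attained, up to the factors in Corollary 3.3, for every $K$. The traffic per machine depends on $n$ only through logarithms.

Coverage also controls the estimation error once $\beta_0$ is identified. Suppose that, for some $l>0$,

$$
|P(\varepsilon\le y\mid\mathbf X)-\tau|\ge l\min(|y|,1)\ \text{ for all }y,\qquad P(|\mathbf X^\top u|\ge l\|u\|)\ge l\ \text{ for all }u.
$$

Then $\Delta(\beta)\ge l^2\min(l\|\beta-\beta_0\|,1)$. For fixed $l$, whenever the bounds of Corollary 3.3 tend to zero, they also apply to $\|\hat\beta-\beta_0\|$ up to a constant. This still needs no smoothness or moment conditions.

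**Algorithm 1:** Distributed rescaled QR method.

```
Input: tau, a, kappa, T.  Set q_0 = 0 and r_0 = 1.
1: for s = 0, ..., T-1 do
2:     Compute t_s and r_{s+1} by (3.3); set C = {beta : ||beta|| <= n^a};
3:     for j = 1, ..., J do
4:         Master: apply the scale step to C and block A, giving c_j and S;
           broadcast c_j and the sketch V;
5:         Workers: return the local sum of w(X) X psi_{q_s}(X,Y)
           over this round's block;
6:         Master: form Q by (2.5) and update C by (3.1) with t = t_s;
7:     end for
8:     All machines set q_{s+1}(x) = median(x'c_1, ..., x'c_J);
9: end for
Output: q_T and, optionally, the vector defined by (3.4).
```

## 4. Lower bounds

The first term of $\delta_n$ is necessary even when all data are in one place.

**Theorem 4.1.** *Let $p\le n$ and let $n$ be large. For every predictor $\hat q$ computed from all $n$ observations, there is a Gaussian linear model satisfying (1.1) and A2 under which $\Delta(\hat q)\ge C^{-1}\sqrt{p/n}$ with probability at least $1/2$.*

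To study the master's sample size, we use the statistical query model of Kearns (1998). An *$R$-round averaging algorithm* holds $n_1$ raw observations and may use unlimited computation and randomization. In each round it submits at most $n^a$ functions $\varphi(x,y)$ with values in $[-1,1]$, chosen using everything it has seen. For each function it receives an arbitrary number within $n^{-a}$ of $E\varphi(\mathbf X,Y)$.

Algorithm 1 can be run in this model. Take $V=S^{1/2}$ and query the $p$ coordinates of $S^{1/2}x\,\psi_q(x,y)/h(x)$. The resulting error in $\hat g^\top(\beta-\beta')$ is at most $2(p+1)\sqrt p\,n^{-a}\le4\delta_n$ on $\mathcal C$, by Lemma 1(ii) below. The proof of Theorem 3.2 then applies as before.

**Theorem 4.2.** *Let $(\log n)^6\le p\le n_1\le n/2$ and $R+1\le\log n$, with $n$ large. For every $R$-round averaging algorithm with output $\hat q$, there are a distribution and valid answers such that, with probability at least $1/2$,*

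$$
\Delta(\hat q)\ge C^{-1}(\log n)^{-6R-3}\,(p/n_1)^{1-2^{-R-1}}. \tag{4.1}
$$

*The distribution satisfies (1.1) and A2, and $\mathbf X\sim N(0,I_p)$. The conditional density of $\varepsilon$ is at most $3/2$ everywhere, and at least $1/2$ on a fixed neighbourhood of zero.*

Of the conditions that Jiang and Yu (2021) impose on the data, this distribution lacks only a uniform Lipschitz bound on the density.

Suppose that $n_1\le n^{-\epsilon}\sqrt{np}$ for a fixed $\epsilon>0$. By (4.1), an averaging algorithm then needs at least of order $\log n/\log\log n$ rounds to come within logarithmic factors of $\sqrt{p/n}$. Now take $(\log n)^6\le p=n^{o(1)}$ and $n_1=n^r$. For $r\le1/2$, Corollary 3.3 and Theorem 4.2 show that the supremum of the error exponents attainable in a bounded number of rounds is exactly $r$. For $r\ge1/2$, Algorithm 1 approaches the pooled exponent $1/2$.

The construction uses oscillations that are invisible to statistical queries until a hidden direction is known, as in Diakonikolas et al. (2017) and Dagan and Feldman (2020). The directions are arranged in successive layers, as in Nemirovski (1994).

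## 5. Discussion

A constant number of gradient rounds gives nearly optimal conditional coverage under A1 and A2, once the master holds $p^{3/2}\sqrt n$ observations. The mechanism is a dichotomy at each covariate value. In every round, either the centre is accurate there on average, or the scale there falls by a factor $\kappa$. The second event can occur only $J_0$ times, so the median over rounds is accurate.

Several limitations remain. The upper and lower bounds on the required master size differ by a factor $p$. Theorem 4.2 is an oracle bound, and does not cover protocols that forward raw records or exploit exact sample sums. We count real numbers and treat the master's convex programs and integrals as exact, so no bound on running time is claimed. The powers of $\log n$ are not optimized, and we report no numerical study. It would be of interest to reduce $p^2/n_1$ to $p/n_1$, to allow atoms at the quantile, and to treat sparse models with $p>n$.

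## Appendix A. Proof of main results

For a convex body $\mathcal C$ and a positive semidefinite matrix $\Sigma$, let

$$
\gamma(\Sigma)=E\max_{\beta\in\mathcal C}g^\top\beta,\qquad g\sim N(0,\Sigma).
$$

Writing $g$ as a sum of independent Gaussian vectors shows that $\gamma$ is subadditive and, by Jensen's inequality, increasing in the Loewner order. Also $\gamma(b\Sigma)=\sqrt b\,\gamma(\Sigma)$ for $b\ge0$.

We use two facts about the uniform law $\nu_0$, whose mean we denote by $c_0$.

- Every $\beta\in\mathcal C$ satisfies $\|S_0^{-1/2}(\beta-c_0)\|\le p+1$ (Kannan et al., 1995, Theorem 4.1).
- A log-concave density on $\mathbb R$ with unit variance is bounded by one (Lovász and Vempala, 2007, Lemma 5.5). Marginals of $\nu_0$ are log-concave, so $E_{\nu_0}|x^\top\beta-b|\ge(x^\top S_0x)^{1/2}/4$ for all $x$ and all $b\in\mathbb R$.

**Lemma 1.** *Let $N,p\le n$ and let $x_1,\dots,x_N$ be nonzero. The scale step is well defined, and there is $\Lambda\le CL^2$ such that:*

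*(i) $h(x)\le\Lambda E_\nu|x^\top(\beta-c)|$ for every $x\in\mathbb R^p$;*

*(ii) $\|S^{-1/2}(\beta-\beta')\|\le2(p+1)$ for $\beta,\beta'\in\mathcal C$, and $\gamma(\Sigma)\le(p+1)\{\operatorname{tr}(S\Sigma)\}^{1/2}$ for every $\Sigma\succeq0$;*

*(iii) $\gamma\big(N^{-1}\sum_{i=1}^Nx_ix_i^\top/h(x_i)^2\big)\le5\sqrt p$.*

**Proof.** Part (ii) follows from $S\succeq S_0$ and the first fact above.

The first term in (2.3) is $\gamma(\sum_iu_i^2x_ix_i^\top)$. It is at least $u_i\gamma(x_ix_i^\top)$ for each $i$, and $\gamma(x_ix_i^\top)>0$. Hence the objective tends to infinity at the boundary of its domain, and a minimizer exists.

The vector $\sum_iZ_iu_ix_i$ has a density on the span of the $x_i$, $i\in I_l$. The support function of $\mathcal C$, restricted to this span, is Lipschitz and almost everywhere differentiable. We may therefore differentiate under the expectation. The first-order conditions give

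$$
u_i\,x_i^\top m_i=1\quad(i\in I_l),\qquad 
\gamma\Big(\sum_{i\in I_l}u_i^2x_ix_i^\top\Big)=\sum_{i\in I_l}u_i\,x_i^\top m_i=|I_l|. \tag{A.1}
$$

Since $\sum_{i\in I_l}m_i^\top S_l^+m_i\le p$, we have $|I_{l+1}|<|I_l|/2$. There are thus $D\le1+\log_2N$ levels.

For $i\in I_l\setminus I_{l+1}$, the Cauchy–Schwarz inequality gives

$$
1/u_i=x_i^\top m_i\le(m_i^\top S_l^+m_i)^{1/2}(x_i^\top S_lx_i)^{1/2}\le(2p/|I_l|)^{1/2}h(x_i).
$$

By (A.1) and the properties of $\gamma$,

$$
\gamma\Big(\sum_{i=1}^N\frac{x_ix_i^\top}{h(x_i)^2}\Big)\le\sum_{l=1}^D(2p/|I_l|)^{1/2}|I_l|\le5\sqrt{pN}.
$$

This proves (iii).

For (i), use $EZ=0$ to write, for $l\ge1$,

$$
(x^\top S_lx)^{1/2}=\sup_{\|v\|=1}E\big[(v^\top Z)\,x^\top\{\beta(Z)-c\}\big].
$$

Split the expectation according to whether $|v^\top Z|$ exceeds $b=\{2\log(2p+2)\}^{1/2}$. We have

$$
E|v^\top Z|I(|v^\top Z|>b)\le e^{-b^2/2},\qquad |x^\top\{\beta(Z)-c\}|\le2(p+1)(x^\top S_0x)^{1/2}.
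$$

Hence

$$
(x^\top S_lx)^{1/2}\le bE_{\nu_l}|x^\top(\beta-c)|+(x^\top S_0x)^{1/2}.
$$

Sum over $l$ and apply the second fact above to obtain

$$
h(x)\le4(D+1)E_{\nu_0}|x^\top(\beta-c)|+b\sum_{l=1}^DE_{\nu_l}|x^\top(\beta-c)|.
$$

This is (i), with $\Lambda=(D+1)\max\{4(D+1),b\}$. $\square$

Under the assumptions of Theorem 3.1, we have

$$
p^2\le n_1,\qquad J\le CL,\qquad JT\le L^2,\qquad N\ge n_1/(4L^2),\qquad n'\ge\max\{N,\,n/(4L^2)\}.
$$

Let $\mathcal A$ be the class of sets of $(x,y)$ of the form $\{x^\top Mx>0\}$ or $\{x^\top Mx\ge0\}$, with $M$ symmetric, together with their intersections with the sets misplaced by a linear predictor. Its VC dimension is $O(p^2)$.

Let $\hat P$ be the empirical law of a block of size between $N$ and $n$. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-n^{-2}$,

$$
P(F)\le2\hat P(F)+\vartheta,\qquad \hat P(F)\le2P(F)+\vartheta\qquad\text{for all }F\in\mathcal A, \tag{A.2}
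$$

where $\vartheta=Cp^2L/N$.

In a given round, define

$$
e=\hat g-\frac1N\sum_{i\in B}w(\mathbf X_i)\mathbf X_i(\psi_q-\psi_0)(\mathbf X_i,Y_i).
$$

By (2.2) and (2.5),

$$
Q(\beta)-Q(\beta_0)=e^\top(\beta-\beta_0)+\bar H(\beta),\qquad 
\bar H(\beta)=\frac1N\sum_{i\in B}w(\mathbf X_i)H(\mathbf X_i,Y_i;\beta)\ge0. \tag{A.3}
$$

**Lemma 2.** *Suppose that the assumptions of Theorem 3.1 hold. Condition on block $A$ and on everything used in earlier rounds, and suppose that $A$ satisfies (A.2). Then*

$$
E\sup_{\beta,\beta'\in\mathcal C}e^\top(\beta-\beta')\le CL^{5/2}\big\{\delta_n+p\sqrt{\Delta(q)/n_1}\big\}.
$$

**Proof.** The conditioning fixes $\mathcal C$, $S$ and $q$, while $V$, $W$ and $B$ are fresh and independent. For each $x\ne0$, the variable $\{w(x)h(x)\}^2$ has the law of $k/\chi_k^2$. Its mean is at most two. Since $k\ge8L$, its moment of order $k/4$ is at most $C^k$. Hence, for any $n$ fixed points,

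$$
E\max_iw(x_i)h(x_i)\le C. \tag{A.4}
$$

By (1.1), the two averages defining $e$ have the same mean $\mu$ given $V$. We bound their deviations from $\mu$ separately.

*The master's average.* We have $\|S^{1/2}x\|=h(x)$ and, by (2.1), $E(\psi_q-\psi_0)^2=\Delta(q)$. After multiplication by $S^{1/2}$, the deviation therefore has mean squared norm at most $2\Delta(q)/N$. By Lemma 1(ii), it contributes at most $Cp\sqrt{\Delta(q)/N}$.

*The workers' average.* Let $\Sigma_W$ and $\Sigma_A$ be the averages of $xx^\top/h(x)^2$ over $W$ and $A$. Symmetrize with Gaussian multipliers, given $V$. Given also the data, the resulting Gaussian vector has covariance at most $\max_{i\in W}\{w(\mathbf X_i)h(\mathbf X_i)\}^2\,\Sigma_W/n'$. By (A.4),

$$
E\sup_{\beta,\beta'\in\mathcal C}(\hat g-\mu)^\top(\beta-\beta')\le C\,E\gamma(\Sigma_W)/\sqrt{n'}. \tag{A.5}
$$

Let $U$ be the positive part of $S^{1/2}(\Sigma_W-4\Sigma_A)S^{1/2}$. Then $\Sigma_W\preceq4\Sigma_A+S^{-1/2}US^{-1/2}$, so Lemma 1(ii) and (iii) give

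$$
\gamma(\Sigma_W)\le10\sqrt p+(p+1)\sqrt{\operatorname{tr}U}.
$$

Moreover,

$$
\operatorname{tr}U=\max_{0\preceq M\preceq S}(\hat P_W-4\hat P_A)\,\frac{x^\top Mx}{x^\top Sx}.
$$

The ratio lies in $[0,1]$, and its superlevel sets belong to $\mathcal A$. Integrating (A.2) over the level gives $\operatorname{tr}U\le3\vartheta$ whenever $W$ also satisfies (A.2). Always $\operatorname{tr}U\le1$, and so $E\operatorname{tr}U\le4\vartheta$.

Since $n'\ge N$, the right side of (A.5) is at most $C(\sqrt{p/n'}+p^2\sqrt L/N)$. The lower bounds on $N$ and $n'$ complete the proof. $\square$

**Proof of Theorem 3.1.** Index the objects of round $j$ by $j$. By Lemma 2 and Markov's inequality, the following hold whenever $\Delta(q)\le r$, outside an event of probability $CL^{-5/2}$:

(a) $\sup_{\beta,\beta'\in\mathcal C_j}e_j^\top(\beta-\beta')\le t$ for all $j\le J$;

(b) the blocks $A,B_1,\dots,B_J$ satisfy (A.2);

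(c) $w_j(\mathbf X_i)\ge1/\{2h_j(\mathbf X_i)\}$ for all $j\le J$ and $i\in B_j$.

For (c) we used $P(\chi_k^2>4k)\le e^{-0.8k}$. Assume (a)–(c) from now on.

*Step 1: the bodies retain $\beta_0$.* Each $\mathcal C_j$ is a convex body, because $t>0$. We have $\beta_0\in\mathcal C_1$ by A2. If $\beta_0\in\mathcal C_j$, then (A.3) and (a) give $Q_j(\beta_0)\le\min_{\mathcal C_j}Q_j+t$. Hence $\beta_0\in\mathcal C_{j+1}$.

Every $\beta\in\mathcal C_{j+1}$ satisfies $Q_j(\beta)\le Q_j(\beta_0)+2t$. The bodies are nested, so (A.3) and (a) yield

$$
\bar H_j(\beta)\le3t\qquad\text{for all }\beta\in\mathcal C_l,\ \ l>j. \tag{A.6}
$$

*Step 2: a centre is accurate where its scale has not fallen.* Fix $j<l$, and let $\nu^{(l)}$ be the mixture produced in round $l$. It is supported on $\mathcal C_l$ and has mean $c_l$.

Suppose that $c_l$ misplaces $(x,y)$. If $x^\top\beta_0<y\le x^\top c_l$, then $H(x,y;\beta)\ge\{x^\top(\beta-c_l)\}_+$ for every $\beta$. In the other case, $H(x,y;\beta)\ge\{x^\top(c_l-\beta)\}_+$. Either way, Lemma 1(i) gives

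$$
E_{\nu^{(l)}}H(x,y;\beta)\ge\tfrac12E_{\nu^{(l)}}|x^\top(\beta-c_l)|\ge h_l(x)/(2\Lambda).
$$

Define

$$
F_{jl}=\{(x,y):\ c_l\text{ misplaces }(x,y)\text{ and }h_l(x)\ge h_j(x)/\kappa\}\in\mathcal A .
$$

Integrating (A.6) against $\nu^{(l)}$ and using (c), we find $\hat P_{B_j}(F_{jl})\le12\Lambda\kappa t$. The bound (A.2) is uniform over $\mathcal A$, so

$$
P(F_{jl})\le24\Lambda\kappa t+\vartheta. \tag{A.7}
$$

*Step 3: the scale cannot fall often.* Fix $x\ne0$. Call round $l$ *small* if $h_l(x)<n^{-a}\|x\|/(2p+2)$. Call it a *record* if $h_l(x)<h_j(x)/\kappa$ for every $j<l$.

Lemma 1(i) gives $h_l(x)\le2\Lambda n^a\|x\|$. For large $n$, the ratio of this bound to the threshold for smallness is at most $n^{2a+2}$. Hence at most $J_0$ rounds are records without being small.

If the median $q^+$ misplaces $(x,y)$, then at least $J_0+1$ of the centres misplace it. One of these rounds, say $l$, is either small or not a record.

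- If it is small, then $c_l,\beta_0\in\mathcal C_l$ and Lemma 1(ii) give $|y-x^\top\beta_0|\le|x^\top(c_l-\beta_0)|\le n^{-a}\|x\|$.
- If it is not a record, then $(x,y)\in F_{jl}$ for some $j<l$.

By (2.1), A2 and (A.7),

$$
\Delta(q^+)\le n^{-1/2}+J^2(24\Lambda\kappa t+\vartheta)\le C\kappa L^4t\le\kappa L^5t
$$

for large $n$. $\square$

**Proof of Theorem 3.2.** We have $\Delta(q_0)\le1=r_0$. By Theorem 3.1, $\Delta(q_s)\le r_s$ for all $s\le T$, with probability at least $1-CTL^{-5/2}$.

The recursion (3.3) gives $r_{s+1}\le z+\sqrt{zr_s}$. Since $z\le1$, induction yields $r_s\le4z^{1-2^{-s}}$. This proves the bound for $\hat q$.

Let $\hat\Delta$ denote the frequency of misplacement in the reserved block. This block is independent of $\hat q$, and $Nr_T\ge L^9/4$. By Chebyshev's inequality, $\hat\Delta(\hat q)\le2r_T$ except with probability $CL^{-9}$.

Comparing $\hat\beta$ with $\beta_0$ in (3.4) and using the triangle inequality gives $\hat\Delta(\hat\beta)\le2\hat\Delta(\hat q)\le4r_T$. Then (A.2) yields $\Delta(\hat\beta)\le8r_T+\vartheta\le9r_T$.

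The message lengths can be read from Algorithm 1. $\square$

**Proof of Corollary 3.3.** Since $z\ge n^{-1/2}$, we have $z^{1-2^{-T}}\le n^{2^{-T-1}}z$. For (i), take $\kappa=n^{\epsilon/8}$ and $T=\lceil\log_2(1/\epsilon)\rceil$. For (ii), take $\kappa=L$ and $T=\lceil\log_2L\rceil$, so that $J=O(L/\log L)$ and $JT=O(L)$. If $z>1$, both bounds exceed one for large $n$ and hold for any output. $\square$

For the lower bounds, put $d(q,\beta)=E\min(1,|q(\mathbf X)-\mathbf X^\top\beta|)$, where $\mathbf X\sim N(0,I_p)$.

**Lemma 3.** *Let $v\sim N(0,I_p/p)$. For any fixed $q$, $\theta\in\mathbb R^p$ and $b\in(0,1]$,*

$$
P\{d(q,\theta+bv)\le b/400\}\le e^{-4p}.
$$

**Proof.** We have $E\min(1,|\mathbf X^\top u|)\ge\min(1,\|u\|)/2$. By the triangle inequality, the set of $v$ in question has diameter at most $1/100$. A ball of radius $\varrho$ has probability at most $(\varrho\sqrt e)^p$, and we take $\varrho=1/100$. $\square$

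**Proof of Theorem 4.1.** Let $\mathbf X\sim N(0,I_p)$, and let $\varepsilon$ be an independent normal variable with unit variance and $\tau$th quantile zero. Then $\Delta(q)\ge d(q,\beta_0)/C$.

Take $\beta_0=bv$ with $b=\sqrt{p/n}/4$ and $v\sim N(0,I_p/p)$. If $\|v\|\le2$, the likelihood ratio of the sample relative to $\beta_0=0$ has second moment

$$
(1-2\|\beta_0\|^2)^{-n/2}\le e^{p/2}.
$$

By Lemma 3 and the Cauchy–Schwarz inequality, the probability that $\|v\|\le2$ and $d(\hat q,\beta_0)\le b/400$ is at most $e^{p/4-2p}<1/4$. Also $P(\|v\|>2)\le1/4$. So some $v$ with $\|v\|\le2$ has the stated property. Condition A2 holds because the error density is bounded and $E\|\mathbf X\|\le\sqrt n$. $\square$

**Lemma 4.** *There are $\omega_0\in(0,1]$ and a real Schwartz function $G$ such that $G=1$ on $[-1,1]$ and*

$$
G(y)=\int_{|\omega|\ge\omega_0}\tilde G(\omega)e^{i\omega y}\,d\omega,
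$$

*where $\tilde G$ is a Schwartz function.*

**Proof.** Let $\phi$ be smooth and even, with $0\le\phi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi$ be the Fourier multiplier with symbol $\phi(\omega/\omega_0)$. Its convolution kernel is bounded by $\omega_0$.

For small $\omega_0$, the map $f\mapsto\phi+\phi\,\Pi f$ is therefore a contraction on the real continuous functions supported in $[-2,2]$. Its fixed point $f$ is smooth. The function $G=f-\Pi f$ has the required properties. $\square$

**Lemma 5.** *Let $\Psi:\mathbb R^p\to\mathbb C$ satisfy $\|\Psi\|_1\le1$ and $\|\Psi\|_\infty\le(2\pi)^{-p/2}$. Put $\hat\Psi(\xi)=\int\Psi(x)e^{-i\xi^\top x}dx$, and let $v\sim N(0,I_p/p)$. For $m\ge2$ and $\omega\ne0$,*

$$
E|\hat\Psi(\omega v)|^m\le\{ep/(m\omega^2)\}^{p/2}.
$$

**Proof.** Let $m'=m/(m-1)$. The sharp Hausdorff–Young inequality (Beckner, 1975) states that

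$$
\int|\hat\Psi|^m\le(2\pi)^p\{(m')^{m-1}/m\}^{p/2}\|\Psi\|_{m'}^m .
$$

Here $(m')^{m-1}\le e$ and $\|\Psi\|_{m'}^m\le\|\Psi\|_\infty\|\Psi\|_1^{m-1}$. The density of $\omega v$ is at most $\{p/(2\pi\omega^2)\}^{p/2}$. Multiplying these bounds gives the result. $\square$

**Proof of Theorem 4.2.** *Step 1: the distributions.* Put $M=L^3$, $\alpha=p/n_1$ and $\tau_0=\min(\tau,1-\tau)$. Define widths $b_s$ and amplitudes $d_s$ by

$$
b_0=1,\qquad d_s=M^{-1}\min\{b_s,\sqrt{\alpha b_s}\},\qquad b_{s+1}=d_s/M .
$$

Induction gives

$$
d_s\ge M^{-2s-1}\alpha^{1-2^{-s-1}}. \tag{A.8}
$$

Let $v_0,\dots,v_R$ be independent $N(0,I_p/p)$ vectors. Put $\theta_{-1}=0$ and $\theta_s=\theta_{s-1}+d_sv_s$. Fix a smooth function $\chi$ that is supported in $(-\tau_0,\tau_0)$ and equals one on $[-\tau_0/2,\tau_0/2]$. For $y\in[-\tau,1-\tau]$ and $0\le j\le R$, define

$$
F_j(y\mid x)=\tau+y-\chi(y)\sum_{s=0}^jd_s\,(x^\top v_s)\,G\Big(\frac{y-x^\top\theta_{s-1}}{b_s}\Big),\qquad f_j=\partial_yF_j .
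$$

Call $x$ *regular* if $\max_s|x^\top v_s|\le L$. For regular $x$, we have $|f_R-1|\le CL\sum_sd_s/b_s\le C/L$. So, for large $n$, $f_R$ is a density on $[-\tau,1-\tau]$ with values in $[1/2,3/2]$.

For regular $x$ we also have $|x^\top(\theta_R-\theta_{s-1})|\le2Ld_s\le b_s$ and $|x^\top\theta_R|\le\tau_0/2$. At $y=x^\top\theta_R$, therefore, $\chi$ and all the factors $G$ equal one. This gives $F_R(x^\top\theta_R\mid x)=\tau$.

Let $\mathbf X\sim N(0,I_p)$. For regular $x$, give $Y$ the conditional density $f_R$. For other $x$, let $Y-x^\top\theta_R$ be uniform on $[-\tau,1-\tau]$. Call this distribution $P_v$.

Let $\mathcal V$ be the event $\max_s\|v_s\|\le2$, whose probability tends to one. On $\mathcal V$, the distribution $P_v$ satisfies (1.1) with $\beta_0=\theta_R$, condition A2, and the stated density bounds. Also on $\mathcal V$,

$$
\Delta(q)\ge\tau_0\,d(q,\theta_R)/4,\qquad P(\mathbf X\text{ is not regular})\le2Le^{-L^2/8}. \tag{A.9}
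$$

*Step 2: the master's sample.* Let $P_*$ be the law under which $\mathbf X\sim N(0,I_p)$ and $Y$ is independent of $\mathbf X$ and uniform on $[-\tau,1-\tau]$. For regular $x$, the norm of $f_R-1$ in $L^2(dy)$ is at most

$$
CL\sum_sd_s/\sqrt{b_s}\le C\sqrt\alpha/L .
$$

Restrict the likelihood ratio of $P_v^{n_1}$ relative to $P_*^{n_1}$ to samples whose covariates are all regular. Its second moment is then at most

$$
(1+C\alpha/L^2)^{n_1}\le e^{p/10}. \tag{A.10}
$$

*Step 3: the answers.* In round $j=1,\dots,R$, answer the query $\varphi$ with

$$
E\int_{-\tau}^{1-\tau}\varphi(\mathbf X,y)f_{j-1}(y\mid\mathbf X)\,dy .
$$

This answer involves only $v_0,\dots,v_{j-1}$. Hence the queries of round $j$ depend only on the master's sample, its randomization and $v_0,\dots,v_{j-2}$. The output does not depend on $v_R$ except through the sample.

On $\mathcal V$, by (A.9), the answer differs from $E_{P_v}\varphi$ by at most $n^{-a}/2+\sum_{s=j}^R|D_s(\varphi)|$, where

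$$
D_s(\varphi)=E\int\varphi(\mathbf X,y)\,d_s(\mathbf X^\top v_s)\,\partial_y\Big\{\chi(y)G\Big(\frac{y-\mathbf X^\top\theta_{s-1}}{b_s}\Big)\Big\}dy .
$$

First suppose that the master's sample is drawn from $P_*$, independently of $v_0,\dots,v_R$. Fix a query of round $j$ and an index $s\ge j$. Condition on everything except $v_{s-1}$, and suppose that $\|v_s\|\le2$. This conditioning fixes $\varphi$.

Since $d_{s-1}/b_s=M$, Lemma 4 gives

$$
D_s(\varphi)=\int_{|\omega|\ge\omega_0}\tilde G(\omega)\,\hat\Psi_\omega(M\omega v_{s-1})\,d\omega .
$$

Here $\Psi_\omega$ does not depend on $v_{s-1}$. Because $d_s\le b_s\le1$, it satisfies

$$
|\Psi_\omega(x)|\le C(1+|\omega|)\,|x^\top v_s|\,(2\pi)^{-p/2}e^{-\|x\|^2/2}.
$$

Thus $\Psi_\omega/\{C(1+|\omega|)\}$ satisfies the assumptions of Lemma 5.

Take $m=e^5p/(\omega_0M)^2$, which is at least two because $p\ge L^6$. Lemma 5 and Minkowski's integral inequality give $\{E|D_s(\varphi)|^m\}^{1/m}\le Ce^{-2p/m}$. By Markov's inequality,

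$$
P\{|D_s(\varphi)|>Ce^{-p/m}\}\le e^{-p}.
$$

The threshold equals $C\exp(-\omega_0^2L^6/e^5)$, which is less than $n^{-a}/(2L)$ for large $n$.

*Step 4: conclusion.* Let $\mathcal B$ be the event that $\mathcal V$ holds and either some answer is invalid or $d(\hat q,\theta_R)\le d_R/400$. When the sample is drawn from $P_*$, Step 3 and Lemma 3 give

$$
P(\mathcal B)\le L^2n^ae^{-p}+e^{-4p}\le e^{-p/2}.
$$

Now draw the sample from $P_v$. By (A.9), (A.10) and the Cauchy–Schwarz inequality, the probability of $\mathcal B$ is at most

$$
e^{p/20-p/4}+2n_1Le^{-L^2/8}=o(1).
$$

So there is a fixed $(v_0,\dots,v_R)$ in $\mathcal V$ for which, with probability at least $1/2$, all prescribed answers are valid and $d(\hat q,\theta_R)>d_R/400$. Whenever a prescribed answer is invalid, replace it by the exact expectation; this does not affect that event. The bound (4.1) now follows from (A.8) and (A.9). $\square$
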